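\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[linesnumbered]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A sharp lower bound for black-box solvers of box-constrained fractional optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
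\maketitle

\begin{abstract}
We determine how many shifted linear systems have to be solved to compute a discrete optimal control for a spectral fractional state equation under box constraints. The discrete operator is a black box with spectrum in $[1,\kappa]$, $\kappa\ge e$, and the cost is measured in the worst case over all such operators. Fix the order $s\in(0,1)\setminus\{1/2\}$, the regularization parameter and the bounds. For a small tolerance $\varepsilon$, with $\ell=\ln(1/\varepsilon)$ and $L=\ln\kappa$, the optimal number of systems is of order
\[
\ell\,\min(\ell,L)\,\ln(2+\ell/L).
\]
The lower bound covers all adaptive methods, including randomized ones. The last factor can be removed for $s=1/2$ and in the absence of constraints. For $s\neq1/2$ and fixed $\kappa$, no method converges linearly with constants independent of the dimension, although the problem is a well-conditioned quadratic program. For tolerances that are a fixed power of the mesh size $h$, the whole optimization takes $\mathcal O(|\ln h|^2)$ systems, which is the order of a single sinc quadrature.
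\end{abstract}

\section{Introduction}
Let $\Omega\subset\R^n$ be a bounded domain, let $s\in(0,1)$ and $\mu>0$, and let $a\le0\le b$ with $a<b$. Given $u_d\in L^2(\Omega)$, we are interested in minimizing
\begin{equation}\label{eq:J}
J(u,z):=\frac12\norm{u-u_d}_{L^2(\Omega)}^2+\frac\mu2\norm{z}_{L^2(\Omega)}^2
\end{equation}
over all pairs that satisfy
\begin{equation}\label{eq:state}
(-\Delta)^su=z,\qquad a\le z\le b\quad\text{a.e. in }\Omega,
\end{equation}
where $(-\Delta)^s$ is the spectral power of the Dirichlet Laplacian.

Antil and Ot\'arola \cite{AO} discretized this problem through an extension to a cylinder. Dohr, Kahle, Rogovs and Swierczynski \cite{DKRS} used finite elements in $\Omega$ together with the Balakrishnan formula
\[
(-\Delta_h)^{-s}=\frac{\sin(s\pi)}{\pi}\int_0^\infty\alpha^{-s}(\alpha I-\Delta_h)^{-1}\,d\alpha
\]
and the sinc quadrature of \cite{BP}. On convex polytopes and for $u_d\in\mathbb H^{3/2}(\Omega)$, they obtain every order below $\min(2,3/2+2s)$ for the variational discretization of the control, and order one for piecewise constant controls. The work in their method lies in the shifted systems $(\alpha I-\Delta_h)v=w$. One quadrature contains a number of order $|\ln h|^2$ of them, and each step of the optimization calls for new quadratures. A linearly convergent outer iteration organized in this way uses $\mathcal O(|\ln h|^3)$ systems to reach the discretization error. We ask how far the number of systems can be reduced.

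For the state equation alone this is a question of rational approximation. Let the spectrum of the discrete operator lie in $[1,\kappa]$, let $\varepsilon$ be the tolerance, and put
\[
\ell:=\ln(1/\varepsilon),\qquad L:=\ln\kappa .
\]
Then $\mathcal O(\ell^2)$ systems suffice \cite{BP,HLMMV}, and so do $\mathcal O(\ell L)$ systems \cite{HHT}. For unrestricted $\kappa$, no rational function of smaller order of degree is accurate enough \cite{Stahl}. Lower bounds for arbitrary methods with black-box access to a matrix go back to Nemirovsky \cite{Nem}. They have recently been extended to randomized methods and to general matrix functions \cite{Chewi,DEM}, see also \cite{CEMMU,Shamir}. These results rest on the degree of a scalar approximant. For an analytic function and fixed $\kappa$, such a degree is $\mathcal O(\ell)$.

With constraints there is a second operator, the restriction to the inactive set. It does not commute with the discrete Laplacian, and the optimal control is no longer given by a matrix function. In this article we show that this changes the order of the cost. We admit every method that accesses the discrete operator only through products and shifted solves, and we take the worst case over all self-adjoint operators with spectrum in $[1,\kappa]$. For fixed $s\ne1/2$, $\mu$, $a$, $b$, for $\kappa\ge e$ and small $\varepsilon$, the least number of such operations is, up to constant factors,
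\begin{equation}\label{eq:N}
\cN(\kappa,\varepsilon):=\ell\,\min(\ell,L)\,\ln\Big(2+\frac{\ell}{L}\Big).
\end{equation}
If $\kappa\sim h^{-2}$ and $\varepsilon=h^r$ with fixed $r>0$, then $\cN\sim|\ln h|^2$. Thus the complete optimization can be done with as many systems as a bounded number of the quadratures in \cite{DKRS}, and black-box methods cannot improve this order. If $\kappa$ is fixed, then
\[
\cN\sim\ln(1/\varepsilon)\,\ln\ln(1/\varepsilon),
\]
so the best worst-case error after $N$ solves is $\exp(-\Theta(N/\ln N))$. The state equation can be solved at a linear rate, and the projected gradient method converges at a linear rate, but no method for the control problem has a linear rate in the number of solves that is uniform in the dimension. The last factor in \eqref{eq:N} can be dropped if there are no constraints, and also if $s=1/2$. The lower bound concerns the whole class of operators. We do not claim it for one particular finite element matrix.

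The main step is a rank estimate for block matrices, Theorem~\ref{thm:rank}. To our knowledge, neither this estimate nor the additional logarithm in the lower bound has been established before. Several ingredients are borrowed. The hard instance is a free product in the sense of \cite{VDN}. Degrees are detected by ranks of Loewner matrices as in \cite{AA}, and the exponential weights are those of Combes and Thomas \cite{CT}. The passage to arbitrary methods follows the resisting oracle of \cite{Nem} and the random rotations of \cite{Chewi,DEM}. Our solver adapts the binary schedule known from on-line multiplication \cite{FS,vdH} and from iterative refinement in variable precision \cite{Kiel}. Logarithmic overheads of on-line computations have been proved necessary in the cell-probe model \cite{PD,CJ} by a different, information-theoretic argument.

Section~\ref{sec:model} fixes the cost model and states the main theorem. Section~\ref{sec:lower} contains the lower bound. We prove the rank estimate in Section~\ref{ssec:rank}, apply it to a model problem in Section~\ref{ssec:free}, and treat deterministic and randomized methods in Sections~\ref{ssec:det} and~\ref{ssec:rand}. In Section~\ref{sec:solver} we give a solver that attains the bound.

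\section{Discrete optimal controls and their cost}
\label{sec:model}
In this section we describe the discrete problems and the methods that we compare.

\begin{assumption}
The parameters $s,\mu,a,b$ and the domain $\Omega$ are fixed as in the introduction, and $\kappa\ge e$, $0<\varepsilon\le1/e$. Positive constants $c,C$ may change from line to line and depend only on $s,\mu,a,b,\Omega$.
\end{assumption}

An \emph{instance} consists of a finite-dimensional space $\U\subset L^2(\Omega)$, a self-adjoint operator $A$ on $\U$ with spectrum in $[1,\kappa]$, a function $u_d\in L^2(\Omega)$ and an admissible set $Z$. The set $Z$ is either
\[
Z_{ad}:=\{z\in L^2(\Omega):a\le z\le b\text{ a.e.}\}
\]
or the set of functions in $Z_{ad}$ that are constant on the cells of a finite partition. Let $P$ be the orthogonal projection onto $\U$ and $S:=A^{-s}P$. The optimal control $\bar z$ minimizes $J(Sz,z)$ over $Z$, and $\bar u:=S\bar z$ is the optimal state.

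If $\U$ consists of linear finite elements and $A=-\Delta_h$, these are the two schemes of \cite{DKRS} with the Balakrishnan integral evaluated exactly. The normalization of the spectrum is achieved by dividing $A$ by the first Dirichlet eigenvalue of $\Omega$, which multiplies $\mu$ and $u_d$ by fixed factors.

\begin{lemma}[optimality condition and stability]\label{lem:stab}
For $g\in L^2(\Omega)$ there is exactly one $z(g)\in Z$ with
\begin{equation}\label{eq:VI}
\big((\mu I+S^2)z(g)-g,\;z-z(g)\big)\ge0\qquad\text{for all }z\in Z.
\end{equation}
We have $\bar z=z(Su_d)$, $z(0)=0$ and $\norm{z(g)-z(g')}\le\norm{g-g'}/\mu$.
\end{lemma}
\begin{proof}
Inequality \eqref{eq:VI} characterizes the minimizer of the strongly convex functional $\frac12\norm{Sz}^2+\frac\mu2\norm z^2-(g,z)$ on the closed convex set $Z$, which contains $0$. For the last claim, test the inequalities for $g$ and $g'$ with $z(g')$ and $z(g)$ and add them.
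\end{proof}

A \emph{method} is given everything except $A$. In one \emph{query} it chooses $w\in L^2(\Omega)$ and receives either $APw$ or, for a shift $\alpha\ge0$ of its choice, $(A+\alpha I)^{-1}Pw$. The latter is one Galerkin problem of the type that appears in the quadrature. Queries may depend on earlier answers in any way. All other operations are free, and arithmetic is exact. A randomized method may also use a random seed, and its decisions are assumed to be measurable. We call $w$ an \emph{$\varepsilon$-approximation} of $\bar z$ if $\norm{w-\bar z}\le\varepsilon\norm{u_d}$, and likewise for $\bar u$.

\begin{theorem}[optimal number of queries]\label{thm:main}
There are $c,C,\varepsilon_0>0$, depending only on $s,\mu,a,b,\Omega$, such that the following holds for $\kappa\ge e$ and $\varepsilon\le\varepsilon_0$.
\begin{enumerate}
\item[(i)] Let $s\ne1/2$. For every method with at most $c\,\cN(\kappa,\varepsilon)$ queries there is an instance on which, with probability at least $4/5$, the output is an $\varepsilon$-approximation of neither $\bar z$ nor $\bar u$. This holds for both types of admissible set. For a deterministic method there is such an instance with $\dim\U\le C\,\cN(\kappa,\varepsilon)$.
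\item[(ii)] There is a deterministic method that computes $\varepsilon$-approximations of $\bar z$ and $\bar u$ on every instance with at most $C\,\cN(\kappa,\varepsilon)$ queries.
\item[(iii)] If $s=1/2$, or if $Z$ is replaced by $L^2(\Omega)$, then $C\ell\min(\ell,L)$ queries suffice.
\end{enumerate}
\end{theorem}

The dimension in (i) has the smallest possible order, because $\dim\U$ queries reveal $A$.

\section{Lower bounds}
\label{sec:lower}
In this section we prove Theorem~\ref{thm:main}(i). On a suitable instance, each new digit of the solution points in a direction that the method has not seen before. We record in a block matrix how the $i$-th approximation acts on the $j$-th of these directions. Its rank is at most the number of queries, and we begin with a lower bound for that rank.

\subsection{A rank estimate for block triangular matrices}
\label{ssec:rank}
Matrices carry the spectral norm, and $\sigma_1\ge\sigma_2\ge\dots$ denote singular values. We write
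\[
\rho_H(\tau):=\#\{k:\sigma_k(H)\ge e^{-\tau}\}.
\]

\begin{theorem}[rank estimate]\label{thm:rank}
There is an absolute constant $c_0$ with the following property. Let $m\ge2$ be an integer, $M\ge m$, and let $H$ be a square matrix with $\norm H\le M$. Let $X=(X_{ij})_{i,j=0}^{2m}$ be a block matrix with
\begin{equation}\label{eq:X}
X_{ij}=0\quad(i\le j),\qquad\norm{X_{ij}-H}\le Me^{j-i}\quad(i>j).
\end{equation}
Then
\[
\rank X\ge\frac m{48}\sum_\tau\frac{\rho_H(\tau/4)}{\tau},
\]
where $\tau$ runs through the powers of two with $c_0\ln M\le\tau\le m/8$.
\end{theorem}
\begin{proof}
Constants in this proof are absolute. Let $r:=\rank X$ and $X_{i,2m+1}:=0$. For $0\le j\le2m$ define
\[
D_{ij}:=X_{ij}-X_{i,j+1}\quad(0\le i\le2m),\qquad
T_{ij}:=D_{ij}-D_{i-1,j}\quad(m<i\le2m).
\]
Then $\rank T\le r$ and $\sum_jD_{ij}=X_{i0}$, and \eqref{eq:X} gives
\begin{equation}\label{eq:decay}
\norm{D_{ij}},\ \norm{T_{ij}}\le CMe^{-|i-j|}.
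\end{equation}
Let $E$ multiply a block with index $i$ by $e^{i/4}$. We use the same letter on the domain of $T$, on its target space and on their direct sum. For $\zeta\in\mathbb C$ let $T_\zeta:=E^\zeta TE^{-\zeta}$. By \eqref{eq:decay} there is $M_1=CM\ge1$ with $\norm{T_\zeta}\le M_1$ for $|\operatorname{Re}\zeta|\le2$. For real $\zeta$ put
\[
\phi(\tau,\zeta):=\tfrac12\ln\det\big(I+e^{2\tau}T_\zeta^*T_\zeta\big)\ge0.
\]
We fix an admissible $\tau$ and estimate $\phi(\tau,1)+\phi(\tau,-1)$ from both sides.

\emph{Step 1: the estimate from above.} The singular values of $T_\zeta$ depend only on $\operatorname{Re}\zeta$. The three lines theorem, applied to the $q$-th exterior power of $T_\zeta$ between the lines $\operatorname{Re}\zeta=0$ and $\operatorname{Re}\zeta=\pm2$, yields
\[
\prod_{k\le q}e^\tau\sigma_k(T_{\pm1})\le\prod_{k\le q}\big(M_1e^{2\tau}\sigma_k(T)\big)^{1/2}.
\]
Take for $q\le r$ the number of $k$ with $e^\tau\sigma_k(T_{\pm1})\ge1$. Since $\ln^+x\le\frac12\ln(1+x^2)\le\ln^+x+\frac12\ln2$, we obtain
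\begin{equation}\label{eq:above}
\phi(\tau,1)+\phi(\tau,-1)\le\phi(2\tau,0)+r\ln(2M_1).
\end{equation}

\emph{Step 2: an oblique projection.} Let $G_\zeta v:=(v,e^\tau T_\zeta v)$ and $G:=G_0$. The orthogonal projection onto the range of $G$ is $\Pi=G(G^*G)^{-1}G^*$. From $E^{\pm1}G=G_{\pm1}E^{\pm1}$ we get
\[
E\Pi E^{-1}=G_1\,E(G^*G)^{-1}E^{-1}\,G_{-1}^*.
\]
The matrices $G_{\pm1}$ are injective. Hence the product of the nonzero singular values of $E\Pi E^{-1}$ equals
\[
\frac{\det(G_1^*G_1)^{1/2}\det(G_{-1}^*G_{-1})^{1/2}}{\det(G^*G)}
=e^{\phi(\tau,1)+\phi(\tau,-1)-2\phi(\tau,0)}.
\]
All these singular values are at least one, since $E\Pi E^{-1}$ is the identity on its range. In Step 3 we show that $q:=\rho_H(\tau/4)$ of them are at least $e^{m/8}$. This gives
\begin{equation}\label{eq:below}
\phi(\tau,1)+\phi(\tau,-1)\ge2\phi(\tau,0)+\frac m8\,\rho_H(\tau/4).
\end{equation}

\emph{Step 3: large singular values.} We may assume $q\ge1$. On pairs $(v,w)$ define $B_i(v,w):=\sum_jD_{ij}v_j$. Let $\mathbf 1$ be the block column of $2m+1$ identity matrices. The blocks of $T\mathbf1$ are $X_{i0}-X_{i-1,0}$ and have norm at most $2Me^{-m}$. As $\tau\le m\le M$, this shows $\norm{G\mathbf1}\le CM^2$. Moreover, $B_m\Pi G\mathbf1=B_mG\mathbf1=X_{m0}$. If $c_0$ is large enough, it follows that
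\[
\sigma_q(B_m\Pi)\ge\frac{e^{-\tau/4}-Me^{-m}}{CM^2}\ge e^{-\tau/3}.
\]
For $(v,w)$ in the range of $G$ we have $(B_{2m}-B_m)(v,w)=\sum_i(Tv)_i=e^{-\tau}\sum_iw_i$. Thus $\norm{(B_{2m}-B_m)\Pi}\le\sqrt m\,e^{-\tau}$. Together with $\norm{B_m}\le CM$ and $B_m\Pi B_m^*=(B_m\Pi)(B_m\Pi)^*$ this implies
\[
\sigma_q(B_{2m}\Pi B_m^*)\ge e^{-2\tau/3}-CM^2e^{-\tau}\ge\tfrac12e^{-2\tau/3}.
\]
On the other hand,
\[
B_{2m}\Pi B_m^*=(B_{2m}E^{-1})(E\Pi E^{-1})(EB_m^*),
\]
and \eqref{eq:decay} gives $\norm{B_{2m}E^{-1}}\le CMe^{-m/2}$ and $\norm{EB_m^*}\le CMe^{m/4}$. For large $c_0$ we conclude that $\sigma_q(E\Pi E^{-1})\ge e^{m/4-\tau}\ge e^{m/8}$.

\emph{Step 4: summation.} Combining \eqref{eq:above} and \eqref{eq:below}, we find
\[
\frac m{16}\,\frac{\rho_H(\tau/4)}\tau\le\frac{\phi(2\tau,0)}{2\tau}-\frac{\phi(\tau,0)}\tau+\frac{r\ln(2M_1)}{2\tau}.
\]
For large $c_0$ every admissible $\tau$ is at least $\ln(2M_1)$, so the last terms add up to at most $r$. The differences telescope, and $\phi(2\tau,0)\le r(2\tau+\ln(2M_1))\le4r\tau$. Hence the sum of the right-hand sides is at most $3r$.
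\end{proof}

\subsection{A model problem}
\label{ssec:free}
For the rest of Section~\ref{sec:lower}, let $s\ne1/2$ and let $\ell$ be larger than a constant that depends only on the fixed parameters.

Let $K$ be the power of two in $[\ell,2\ell)$ and $L_0:=\min(L,\ell/4)$. The spectrum of the model is $\Lambda:=\Lambda_1\cup\Lambda_2\subset[1,e^{L_0}]$, where
\[
\Lambda_1:=\{e^{j/K}:j\in\mathbb Z,\ 0\le j\le KL_0/2\},\qquad\Lambda_2:=e^{1/(4K)}\Lambda_1.
\]
It has at most $C\ell\min(\ell,L)$ points, and their mutual distances are at least $1/(4K)$. We equip $\Lambda$ with the uniform probability measure. Put
\[
F(\lambda):=\mu+\lambda^{-2s},\qquad\xi(\lambda):=\frac{\omega-F(\lambda)}{\omega+F(\lambda)},
\]
where $\omega\in[\mu,\mu+1]$ is chosen by the intermediate value theorem so that $\xi$ has mean zero on $\Lambda$. The values of $\xi$ at $1$ and at $e^{1/(4K)}$ differ by at least $c/\ell$. Therefore
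\begin{equation}\label{eq:xi}
c\,\ell^{-2}\le\norm\xi_{L^2(\Lambda)}\le\max_\Lambda|\xi|\le\frac1{1+2\mu}.
\end{equation}
The Loewner matrix of a function $f$ on $\Lambda$ is
\[
\mathcal L(f):=\Big(\frac{f(\lambda)-f(\lambda')}{\lambda-\lambda'}\Big)_{\lambda'\in\Lambda_2,\ \lambda\in\Lambda_1}.
\]
The bounds on the size and the spacing of $\Lambda$ give
\begin{equation}\label{eq:loewner}
\norm{\mathcal L(f)}\le C\ell^3\max_\Lambda|f|\le C\ell^4\norm f_{L^2(\Lambda)}.
\end{equation}

\begin{lemma}[singular values]\label{lem:sv}
Let $H:=\mathcal L(\xi)$. For all powers of two $\tau$ with $C\le\tau\le\ell$ we have $\rho_H(\tau)\ge c\,\tau\min(\tau,L)$.
\end{lemma}
\begin{proof}
A direct computation shows that
\[
H_{\lambda'\lambda}=\psi(\lambda')\,k_s\Big(\ln\frac{\lambda'}\lambda\Big)\,\psi(\lambda),\qquad
k_s(x):=\frac{\sinh(sx)}{\sinh(x/2)},\qquad
\psi(\lambda):=\frac{\sqrt{2\omega}\,\lambda^{-s-1/2}}{\omega+F(\lambda)},
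\]
and $\psi(\lambda)\ge c\lambda^{-3/2}$. Let $K':=\tau/64$, which divides $K$, and $L':=\min(L,\tau/8)\le L_0$. We keep only the columns $\lambda=e^{j/K'}$ and the rows $\lambda'=e^{j/K'+\delta}$, where $0\le j\le K'L'/2$ and $\delta:=1/(4K)$. Up to the factors $\psi$, this submatrix is $\Gamma_s:=\big(k_s((j'-j)/K'+\delta)\big)_{j',j}$.

First let $s<1/2$. By \cite[3.981.5]{GR} and Fourier inversion,
\[
k_s(x)=\int_\R w(t)e^{\mathrm itx}\,dt,\qquad w(t)=\frac{\sin(2\pi s)}{\cosh(2\pi t)+\cos(2\pi s)},
\]
and $ce^{-2\pi|t|}\le w(t)\le Ce^{-2\pi|t|}$. For a real unit vector $v$ and $p(t):=\sum_jv_je^{\mathrm ijt/K'}$ we obtain
\[
v^\top\Gamma_sv=\int_\R w(t)\cos(\delta t)\,|p(t)|^2\,dt.
\]
The integral of $|p|^2$ over any interval of length $2\pi K'$ equals $2\pi K'$. Since $\delta\le1/(4K')$, the cosine is at least $2^{-1/2}$ for $|t|\le\pi K'$ and nonnegative for $|t|\le2\pi K'$. Hence, for large $\tau$,
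\[
v^\top\Gamma_sv\ge cK'e^{-2\pi^2K'}-CK'e^{-4\pi^2K'}\ge e^{-20K'}.
\]
So all singular values of $\Gamma_s$ are at least $e^{-20K'}$.

For $s>1/2$ we use $k_s(x)+k_{1-s}(x)=2\cosh((s-\frac12)x)$. It shows that $\Gamma_s+\Gamma_{1-s}$ has rank at most two, so the same bound holds for all but two singular values of $\Gamma_s$.

In both cases $H$ has at least $K'L'/2-2$ singular values that are not smaller than $ce^{-20K'-3L'/2}\ge ce^{-\tau/2}$. This proves the claim for large $\tau$.
\end{proof}

This lemma is the only place where $s\neq1/2$ is needed. Note that $k_{1/2}\equiv1$.

Next we construct the operator and the splitting that will play the role of the inactive and the active set. Let $L_0^2(\Lambda)$ be the space of real functions on $\Lambda$ with mean zero, and let
\[
\cK:=\bigoplus_{k\ge0}L_0^2(\Lambda)^{\otimes k},\qquad\cH:=L^2(\Lambda;\cK),\qquad(A_*v)(\lambda):=\lambda v(\lambda).
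\]
The summand of degree $k=0$ is spanned by a unit vector $o$. We regard elements of $\cK$ as constant functions in $\cH$. The functions in $\cH$ with mean zero form the space $\cH_0=L_0^2(\Lambda)\otimes\cK$. Concatenation of tensors defines an isometry $\iota$ from $\cH_0$ onto the orthogonal complement of $o$ in $\cK$. Every $v\in\cH$ has a unique orthogonal decomposition $v=\vartheta o+\iota v'+v''$ with $\vartheta\in\R$ and $v',v''\in\cH_0$. We define
\[
Uv:=\vartheta o+\iota v''+v'.
\]
This is an orthogonal involution. Let $\cH_\pm$ be its eigenspaces for the eigenvalues $\pm1$.

By \eqref{eq:xi}, the vector $y:=o+\xi+\xi\otimes\xi+\dots\in\cK$ has norm at most $C$. It satisfies $y=o+\iota(\xi y)$, and therefore
\[
(1+\xi)y=o+\iota(\xi y)+\xi y\in\cH_+,\qquad(1-\xi)y-o=\iota(\xi y)-\xi y\in\cH_-.
\]
Since $F\cdot(1+\xi)=\omega(1-\xi)$, we conclude that
\begin{equation}\label{eq:x}
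x:=\frac{1+\xi}\omega\,y=\frac2{\omega+F}\,y\quad\text{satisfies}\quad x\in\cH_+,\qquad F(A_*)x-o\in\cH_-.
\end{equation}
This is the optimality system with inactive space $\cH_+$ and desired state $A_*^so$.

The knowledge of a method will be described by a \emph{chain} of spaces $V_0\subset V_1\subset\dots\subset V_N$. We start with $Y_0:=\{\varphi o:\varphi\in L_0^2(\Lambda)\}$. Given $Y_t\subset\cH_0$, we set
\[
\cK_t:=\R o+\iota Y_t\subset\cK,\qquad V_t:=\cK_t+Y_t\subset\cH.
\]
One step consists of choosing $w\in V_t$, forming $v=A_*w$ or $v=(A_*+\alpha I)^{-1}w$ with some $\alpha\ge0$, and adjoining the mean-free part of $v$ to $Y_t$ to obtain $Y_{t+1}$. Each $V_t$ is invariant under $U$. Moreover, $A_*^so\in V_0$ and $v\in V_{t+1}$, as the mean of $v$ lies in $\cK_t$ by the next lemma. We measure progress by
\[
\beta_t:=\dist(y,\cK_t)=\dist(\xi y,Y_t).
\]

\begin{lemma}[properties of chains]\label{lem:chain}
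Every chain has the following properties.
\begin{enumerate}
\item[(a)] All functions in $V_t$ and in $Y_{t+1}$ take their values in $\cK_t$.
\item[(b)] $\beta_{t+1}\ge\norm\xi\,\beta_t$.
\item[(c)] For $v\in V_t$ and $\lambda'\in\Lambda_2$, consider $\Delta_{\lambda'}v(\lambda):=(v(\lambda)-v(\lambda'))/(\lambda-\lambda')$ as a function on $\Lambda_1$. Modulo functions with values in $\R o$, all these functions together span a space of dimension at most $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Claim (a) follows by induction, because $v$ is the product of $w$ and a scalar function. By (a), every $v'\in Y_{t+1}$ satisfies $\norm{\xi(\lambda)y-v'(\lambda)}\ge|\xi(\lambda)|\beta_t$ for all $\lambda$, which gives (b).

Claim (c) is clear for $t=0$. The space $V_{t+1}$ is spanned by $V_t$, the new function $v$, and constants. For the two types of step we have
\[
\Delta_{\lambda'}v=\lambda'\Delta_{\lambda'}w+w\qquad\text{and}\qquad\Delta_{\lambda'}v=\frac{\Delta_{\lambda'}w-v}{\lambda'+\alpha},
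\]
respectively. So it suffices to add the restriction of $w$, or of $v$, to the span.
\end{proof}

\begin{proposition}\label{prop:chain}
There is $c_1>0$ such that every chain of length $N\le c_1\cN(\kappa,\varepsilon)$ satisfies $\beta_N>e^{-\ell/3}$. Consequently,
\begin{equation}\label{eq:dist}
\dist(x,V_N),\ \dist(A_*^{-s}x,V_N)\ge c\,e^{-7\ell/12}.
\end{equation}
\end{proposition}
\begin{proof}
Assume that $\beta_N\le e^{-\ell/3}$, and let $m:=\lfloor\ell/8\rfloor$. We have $\beta_0\ge\norm\xi^2\ge c\ell^{-4}$, so $\beta_N\le\beta_0e^{-2m}$. For $0\le i\le2m$ let $t_i$ be the first index with $\beta_{t_i}\le\beta_0e^{-i}$. Lemma~\ref{lem:chain}(b) gives $\beta_{t_i}\ge\norm\xi\beta_0e^{-i}$.

Let $v_i$ be the orthogonal projection of $\xi y$ onto $Y_{t_i}$, and let $y_j$ be the component of $y$ orthogonal to $\cK_{t_j}$. Define scalar functions and blocks by
\[
f_{ij}(\lambda):=\frac{(v_i(\lambda),y_j)}{\norm{y_j}^2},\qquad X_{ij}:=\mathcal L(f_{ij}).
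\]
For $i\le j$ we have $f_{ij}=0$ by Lemma~\ref{lem:chain}(a). For $i>j$ we use $(y,y_j)=\norm{y_j}^2$ and obtain
\[
\norm{f_{ij}-\xi}_{L^2(\Lambda)}\le\frac{\norm{v_i-\xi y}}{\norm{y_j}}=\frac{\beta_{t_i}}{\beta_{t_j}}\le\frac{e^{j-i}}{\norm\xi}.
\]
By \eqref{eq:xi} and \eqref{eq:loewner}, the assumptions of Theorem~\ref{thm:rank} hold with $H=\mathcal L(\xi)$ and $M=\ell^7$.

The row of $X$ with index $(i,\lambda')$ is the image of $\Delta_{\lambda'}v_i$ under the fixed linear map $g\mapsto\big((g(\lambda),y_j)/\norm{y_j}^2\big)_{j,\lambda}$. This map annihilates functions with values in $\R o$. Thus $\rank X\le N$ by Lemma~\ref{lem:chain}(c). Theorem~\ref{thm:rank} and Lemma~\ref{lem:sv} yield
\[
N\ge c\,\ell\sum_\tau\min(\tau,L),
\]
where we keep only the powers of two in $[\sqrt\ell,\ell/128]$. The largest term is at least $c\min(\ell,L)$, which gives $N\ge c\cN$ if $\ell/L\le2^{40}$. If $\ell/L>2^{40}$, the interval $[\sqrt{\ell L},\ell/128]$ contains at least $\frac14\log_2(\ell/L)$ powers of two, and each of them contributes $L$. Again $N\ge c\cN$. This proves the first claim.

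Both $x$ and $A_*^{-s}x$ have the form $\varphi y$ with a scalar function $\varphi\ge ce^{-L_0}\ge ce^{-\ell/4}$. By Lemma~\ref{lem:chain}(a), $\dist(\varphi y,V_N)\ge\norm\varphi\beta_N$, and \eqref{eq:dist} follows.
\end{proof}

\subsection{Deterministic methods}
\label{ssec:det}
We now embed the model into an instance with box constraints. Split $\Omega$ into two sets $\Omega_\pm$ of equal measure, with indicator functions $\chi_\pm$, and put
\[
z_0:=\tfrac{a+b}2\,\chi_++b\,\chi_-,\qquad u_0:=(1+\mu)z_0+\chi_-,\qquad\eta:=e^{-\ell/4}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) for deterministic methods]
We may assume that the method makes exactly $N\le c_1\cN$ queries. Divide each of $\Omega_\pm$ into $2N+2|\Lambda|+3$ cells of equal measure. Let $\U=\U_+\oplus\U_-$ be the space of piecewise constant functions, split according to their supports. Then $\dim\U\le C\cN\le C\ell^2$, and
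\begin{equation}\label{eq:inverse}
\norm v_{L^\infty(\Omega)}\le C\ell\,\norm v\qquad\text{for }v\in\U.
\end{equation}
We take $Z=Z_{ad}$ or $Z=Z_{ad}\cap\U$. Since $\bar z$ and $\bar u$ will lie in $\U$, we may assume that all queries and the output lie in $\U$.

Let $\cD_\pm$ be two infinite-dimensional Hilbert spaces. Set $\hat\cH_\pm:=\cH_\pm\oplus\cD_\pm$ and $\hat\cH:=\hat\cH_+\oplus\hat\cH_-$. Let $\hat A$ equal $A_*$ on $\cH$ and the identity on $\cD_\pm$. The orthogonal projection $\pi:\hat\cH\to\cH$ commutes with $\hat A$ and with the splitting.

\emph{Step 1: answering the queries.} We maintain a subspace $\cE=\cE_+\oplus\cE_-$ with $\cE_\pm\subset\U_\pm$, and an isometry $W:\cE\to\hat\cH$ with $W\cE_\pm\subset\hat\cH_\pm$. Starting from $\cE=\{0\}$, we extend $W$ in two ways.
\begin{enumerate}
\item[(E1)] To include a given $w\in\U$ in the domain, map the at most two new unit directions, one in each of $\U_\pm\cap\cE^\perp$, to unit vectors in $\cD_\pm\cap(W\cE)^\perp$. This does not change $\pi W\cE$.
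\item[(E2)] To include a given $\hat v\in\hat\cH$ in the range, assign to the at most two new unit directions, one in each of $\hat\cH_\pm\cap(W\cE)^\perp$, unit preimages in $\U_\pm\cap\cE^\perp$.
\end{enumerate}
First apply (E1) to $\chi_++\chi_-$ and (E2) to $A_*^so$. Give the method the desired state
\[
u_d:=u_0+\eta\,W^{-1}A_*^so.
\]
As $\norm{A_*^so}\le e^{\ell/4}$, we have $\norm{u_d}\le C$.

When the method queries $w$, apply (E1) to $w$. Then apply (E2) to $\hat v=\hat AWw$ or $\hat v=(\hat A+\alpha I)^{-1}Ww$, according to the type of the query, and answer $W^{-1}\hat v$. The vectors $\pi Ww$ and $\pi\hat v$ define the steps of a chain. By induction, $\pi W\cE\subset V_t$ after $t$ queries. At the end apply (E1) to the output $w_{\rm out}$, so that $\pi Ww_{\rm out}\in V_N$.

\emph{Step 2: the operator.} Apply (E2) to a basis of the $A_*$-invariant space
\[
\mathcal I:=\{\varphi o+\varphi'y:\varphi,\varphi'\in L^2(\Lambda)\}.
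\]
At most $2N+2|\Lambda|+3$ extensions have been made, so $\U_\pm$ were large enough. Extend $W$ to all of $\U$ by (E1), and define $A:=W^*\hat AW$. Its spectrum lies in $[1,\kappa]$.

Whenever $\hat AWv$ belongs to the range of $W$, we have $WAv=\hat AWv$. This shows that all answers given in Step 1 are correct for $A$. It also shows that $A\chi_\pm=\chi_\pm$, and that $f(A)W^{-1}=W^{-1}f(A_*)$ on $\mathcal I$ for every function $f$.

\emph{Step 3: the solution.} For $z_*:=z_0+\eta W^{-1}x$ we obtain
\begin{equation}\label{eq:grad}
(\mu I+S^2)z_*-Su_d=-\chi_-+\eta\,W^{-1}\big(F(A_*)x-o\big).
\end{equation}
By \eqref{eq:x}, the function $\eta W^{-1}x$ is supported in $\Omega_+$, and the last term in \eqref{eq:grad} is supported in $\Omega_-$. By \eqref{eq:inverse}, both are bounded pointwise by $C\ell e^{-\ell/4}$. Hence, on $\Omega_+$ we have $a<z_*<b$ and \eqref{eq:grad} vanishes. On $\Omega_-$ we have $z_*=b$ and \eqref{eq:grad} is negative. Lemma~\ref{lem:stab} shows that $\bar z=z_*$ for both choices of $Z$.

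Thus $\pi W\bar z=\eta x$ and $\pi W\bar u=\eta A_*^{-s}x$. From \eqref{eq:dist} we conclude that
\[
\norm{w_{\rm out}-\bar z},\ \norm{w_{\rm out}-\bar u}\ge c\,e^{-5\ell/6}>\varepsilon\norm{u_d}.\qedhere
\]
\end{proof}

\begin{remark}
In this instance the active set is $\Omega_-$, which is fixed before the method starts, and strict complementarity holds. The lower bound therefore persists if the method is told the active set.
\end{remark}

\subsection{Randomized methods}
\label{ssec:rand}
Here the instance must not depend on the random seed. We hide the model among many copies of itself by a random rotation.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) for randomized methods]
By averaging over the seed, it suffices to construct a random instance on which every deterministic method with $N=\lfloor c_1\cN\rfloor$ queries fails with probability at least $4/5$.

\emph{Step 1: truncation.} Choose an integer $q$ with $N+2\le q\le C\ell^2$ and $(1+2\mu)^{-q}\le\varepsilon$. Let $\cH^q\subset\cH$ consist of the functions whose values have tensor degree at most $q$. This space is finite-dimensional and invariant under $A_*$. Let $U^q$ be the identity on the mean-free functions with values of degree exactly $q$, and let it equal $U$ on their orthogonal complement in $\cH^q$. Then $U^q$ is an orthogonal involution of $\cH^q$. We denote its eigenspaces by $\cH^q_\pm$ and the corresponding components by subscripts $\pm$.

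Functions in $V_t$ have values of degree at most $t+1$. So $U^q=U$ on every chain of length $N$. Let $x^q$ be the orthogonal projection of $x$ onto $\cH^q$. The computation that led to \eqref{eq:x} gives
\begin{equation}\label{eq:xq}
x^q\in\cH^q_+,\qquad\norm{x-x^q}\le C\varepsilon,\qquad\norm{(F(A_*)x^q-o)_+}=\norm\xi^{q+1}\le\varepsilon.
\end{equation}

\emph{Step 2: the instance.} Let $R:=20(N+1)\dim\cH^q$, fix a unit vector $\mathbf e\in\R^R$, and put
\[
\hat\cH_\pm:=\cH_\pm^q\otimes\R^R,\qquad\hat\cH:=\hat\cH_+\oplus\hat\cH_-,\qquad\hat A:=A_*\otimes I.
\]
Divide $\Omega_\pm$ into $1+\dim\hat\cH_\pm$ cells of equal measure. Let $\U$ be the space of piecewise constants, and $\U_\pm^\circ$ its subspaces of mean-free functions supported in $\Omega_\pm$. Let $W=W_+\oplus W_-$ with independent Haar distributed isometries $W_\pm:\U^\circ_\pm\to\hat\cH_\pm$. Define $A:=W^{-1}\hat AW$ on $\U^\circ:=\U_+^\circ\oplus\U_-^\circ$ and $A\chi_\pm:=\chi_\pm$, and set
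\[
u_d:=u_0+\eta W^{-1}(A_*^so\otimes\mathbf e),\qquad z_*:=z_0+\eta W^{-1}(x^q\otimes\mathbf e).
\]
The functions $W^{-1}(x^q\otimes\mathbf e)$ and $W^{-1}((F(A_*)x^q-o)_-\otimes\mathbf e)$ are uniformly distributed on spheres of radius at most $C$ in $\U_\pm^\circ$. Evaluation on a cell is a functional of norm at most $C(\dim\U_\pm^\circ)^{1/2}$. By the Gaussian tail bound for linear functionals on a sphere and a union bound, with probability at least $9/10$ both functions are bounded pointwise by $C(\ln\dim\U)^{1/2}\le C\ell^2$.

On this event, the argument following \eqref{eq:grad} shows that $z_*=z(g)$ for
\[
g:=Su_d+\eta W^{-1}\big((F(A_*)x^q-o)_+\otimes\mathbf e\big).
\]
Lemma~\ref{lem:stab} and \eqref{eq:xq} then give
\begin{equation}\label{eq:near}
\norm{\bar u-Sz_*}\le\norm{\bar z-z_*}\le\varepsilon/\mu.
\end{equation}

\emph{Step 3: revealing $W$.} Components along $\chi_\pm$ carry no information, so we consider only the $\U^\circ$-components of the queries and of the output. Conditionally on its restriction to the subspace revealed so far, $W_\pm$ is a Haar distributed isometry between the orthogonal complements. We can therefore generate $W$ during the run by the steps (E1) and (E2) with random choices. In (E2) the preimages are drawn uniformly. In (E1) we draw an independent standard Gaussian vector in $\hat\cH$ and use its normalized projections onto $\hat\cH_\pm\cap(W\cE)^\perp$ as images. The queries and the output use $N+1$ Gaussian vectors in total.

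Regard these vectors as matrices with $R$ columns. Their rows span a subspace $\mathcal R\subset\R^R$ of dimension at most $R/20$, whose distribution is invariant under rotations. The expected squared norm of the projection of $\mathbf e$ onto $\mathcal R$ is at most $1/20$. By Markov's inequality, with probability at least $9/10$ there is $\zeta\perp\mathcal R$ with $(\zeta,\mathbf e)=1$ and $\norm\zeta\le\sqrt2$.

In that case define $\pi:\hat\cH\to\cH^q$ by $\pi(v\otimes\mathbf f):=(\zeta,\mathbf f)\,v$. This map has norm at most $\sqrt2$, respects the splitting, satisfies $\pi\hat A=A_*\pi$, and annihilates all the Gaussian vectors. Hence (E1) does not change $\pi W\cE$. As in Section~\ref{ssec:det}, $\pi W$ maps the output into the last space $V_N$ of a chain.

Both events occur with probability at least $4/5$. Then \eqref{eq:dist}, \eqref{eq:xq} and \eqref{eq:near} show that the output has distance at least $ce^{-5\ell/6}-C\varepsilon>\varepsilon\norm{u_d}$ from $\bar z$ and from $\bar u$.
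\end{proof}

\section{A solver of optimal order}
\label{sec:solver}
In this section we prove parts (ii) and (iii) of Theorem~\ref{thm:main}. We need rational approximants of every accuracy. The following construction with geometrically spaced nodes is classical and goes back to Newman \cite{Newman}.

\begin{lemma}[rational approximation]\label{lem:rat}
Let $f(\lambda)$ be one of $\lambda^{-s}$, $\lambda^{-2s}$ and $\lambda^{-s}/(\mu+\lambda^{-2s})$. For every integer $\tau\ge1$ there is a real rational function $r$ with $r(\infty)=0$ and poles in $(-\infty,0]$ such that
\[
\deg r\le C\tau\min(\tau,L),\qquad\max_{[1,\kappa]}|f-r|\le Ce^{-\tau}.
\]
The vector $r(A)Pw$ can be computed with $\deg r$ queries.
\end{lemma}
\begin{proof}
Each $f$ is holomorphic in the right half-plane, and $|f(\zeta)|\le C|\zeta|^{-s}$ for $\operatorname{Re}\zeta\ge1/2$. Let $q:=\lceil\log_2\min(\kappa,e^{2\tau/s})\rceil$ and
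\[
B(\zeta):=\prod_{k=-1}^q\Big(\frac{\zeta-\frac12-2^k}{\zeta-\frac12+2^k}\Big)^\tau,\qquad
r(\lambda):=\frac1{2\pi\mathrm i}\int\Big(1-\frac{B(\lambda)}{B(\zeta)}\Big)\frac{f(\zeta)}{\zeta-\lambda}\,d\zeta,
\]
where we integrate downwards along the line $\operatorname{Re}\zeta=1/2$. Then $r$ is rational, vanishes at infinity, and its poles are among those of $B$, counted with multiplicity. Its degree is at most $(q+2)\tau$.

On the line we have $|B|=1$ and $|\zeta-\lambda|\ge c|\zeta|^{1-s/2}\lambda^{s/2}$ for $\lambda\ge1$. Cauchy's formula gives $|f(\lambda)-r(\lambda)|\le C|B(\lambda)|\lambda^{-s/2}$. If $\lambda\le2^q$, one of the quotients in $B(\lambda)$ has modulus at most $1/3$, so $|B(\lambda)|\le3^{-\tau}$. If $2^q<\lambda\le\kappa$, then $\lambda^{-s/2}\le e^{-\tau}$. The last claim follows from the partial fraction decomposition of $r$.
\end{proof}

Let $\gamma:=1/(1+\mu)$, and let $\operatorname{proj}_Z$ be the $L^2(\Omega)$-projection onto $Z$. By \eqref{eq:VI}, $z(g)$ is the fixed point of
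\[
z\mapsto\operatorname{proj}_Z\big(\gamma(z-S^2z+g)\big).
\]
This map has Lipschitz constant $\gamma$, because $0\le S^2\le I$. We do not evaluate $S^2z$ to full accuracy in every step. Instead we apply approximations of $S^2$ to increments of the iterates, and an increment over $2^j$ steps is treated with $\mathcal O(2^j)$ correct digits. To this end let $\theta:=(1+\gamma)/2$. By Lemma~\ref{lem:rat} there are operators $R_j=r_j(A)P$, $j\ge0$, with
\begin{equation}\label{eq:Rj}
\norm{R_j-S^2}\le(1-\gamma)\,2^{-j-3}\,\theta^{2^{j+1}},\qquad\deg r_j\le C2^j\min(2^j,L).
\end{equation}
The resulting method is Algorithm~\ref{alg:cascade}.

\begin{algorithm}[ht]
\KwIn{$g$, number of steps $i_{\max}$}
\KwOut{$z^{i_{\max}}$}
$z^0:=0$, $w^0:=0$\;
\For{$i=1,\dots,i_{\max}$}{
$z^i:=\operatorname{proj}_Z\big(\gamma(z^{i-1}-w^{i-1}+g)\big)$\;
let $2^j$ be the largest power of two that divides $i$\;
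$w^i:=w^{i-2^j}+R_j\big(z^i-z^{i-2^j}\big)$\;
}
\caption{Projected gradient method with a binary schedule of accuracies. Queries occur only in the application of $R_j$.}
\label{alg:cascade}
\end{algorithm}

\begin{lemma}[convergence]\label{lem:conv}
The iterates of Algorithm~\ref{alg:cascade} satisfy $\norm{z^i-z(g)}\le\theta^i\norm{z(g)}$.
\end{lemma}
\begin{proof}
The claim holds for $i=0$. Suppose that it holds up to the index $i$. Unwinding the recursion for $w^i$ gives
\[
w^i-S^2z^i=\sum_j(R_j-S^2)\big(z^{i_j}-z^{i_j-2^j}\big),\qquad i_j:=2^j\lfloor i/2^j\rfloor,
\]
where $j$ runs through the positions of the nonzero binary digits of $i$. Both indices in the $j$-th term exceed $i-2^{j+1}$. By \eqref{eq:Rj},
\[
\norm{w^i-S^2z^i}\le\sum_{j\ge0}(1-\gamma)2^{-j-2}\theta^i\norm{z(g)}=\frac{1-\gamma}2\,\theta^i\norm{z(g)}.
\]
Consequently,
\[
\norm{z^{i+1}-z(g)}\le\gamma\norm{z^i-z(g)}+\norm{w^i-S^2z^i}\le\theta^{i+1}\norm{z(g)}.\qedhere
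\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
By Lemma~\ref{lem:rat}, $C\ell\min(\ell,L)$ queries yield $g$ with $\norm{g-Su_d}\le\mu\varepsilon\norm{u_d}/4$. By Lemmas~\ref{lem:stab} and~\ref{lem:conv}, after $i_{\max}\le C\ell$ steps we have $\norm{z^{i_{\max}}-\bar z}\le\varepsilon\norm{u_d}/2$. The operator $R_j$ is applied at most $i_{\max}/2^j$ times. Hence Algorithm~\ref{alg:cascade} uses at most
\[
C\,i_{\max}\sum_{2^j\le i_{\max}}\min(2^j,L)\le C\,\cN(\kappa,\varepsilon)
\]
queries. Since $\norm S\le1$ and $\norm{z^{i_{\max}}}\le C\norm{u_d}$, one more application of Lemma~\ref{lem:rat} gives an $\varepsilon$-approximation of $\bar u$. This proves (ii).

If $s=1/2$, then $S^2=A^{-1}P$ costs a single query, and we take $R_j=S^2$ for all $j$. If $Z=L^2(\Omega)$, then $\bar z=f(A)Pu_d$ with the third function of Lemma~\ref{lem:rat}. This proves (iii).
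\end{proof}

\begin{remark}[Other measures of cost]
Theorem~\ref{thm:main} counts shifted systems. It does not count the iterations spent on each of them, which the solver of \cite{DKRS} partly shares between different shifts. The lower bound applies in particular to methods that use only products with $A$, such as multi-shift conjugate gradients. For fixed $\kappa$ it is sharp for this class too, because the $r_j$ can then be replaced by truncated Chebyshev series of degree $\mathcal O(2^j)$. We have not determined the optimal joint dependence on $\kappa$ and $\varepsilon$ when only products are allowed.
\end{remark}

\end{document}
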